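\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\renewcommand\Im{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Conditionally isotropic rows and columns]{The bulk local Marchenko-Pastur law for matrices with conditionally isotropic rows and columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $n\times N$ real random matrix, with $N/n\to c\in(0,\infty)$, whose entries have bounded moments of all orders. Suppose that each row is isotropic given all the other rows, and each column is isotropic given the preceding columns. We show that the Marchenko-Pastur law then holds in the bulk down to the scale $n^{-1+\epsilon}$, and that in the bulk the empirical spectral distribution is within $n^{-1+\epsilon}$ of the law with parameter $N/n$. We assume no independence, no decay of four-point correlations, and no concentration of quadratic forms. The assumptions on the columns and the entries can be replaced by near orthonormality of the normalized rows.
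\end{abstract}

\maketitle

\section{Introduction and Main Results}

The empirical spectral distribution (ESD) of an $n\times n$ symmetric matrix $M$ with eigenvalues $\mu_1,\ldots,\mu_n$ is
$$F^{M}(x):=\frac1n\#\{i:\mu_i\le x\}.$$
Throughout, $A_n=(\zeta_{ij})$ is an $n\times N$ real random matrix with rows $r_1,\ldots,r_n$, and we put $M_n:=\frac1nA_nA_n^\T$ and $c_n:=N/n$.

If the entries are i.i.d.\ and standardized and $c_n\to c\in(0,\infty)$, then $F^{M_n}$ converges to the Marchenko-Pastur distribution function $F_c$ \cite{MP}. This law has density $\sqrt{(x-a_-)(a_+-x)}/(2\pi x)$ between the edges $a_\pm:=(1\pm\sqrt c)^2$, and an atom of mass $(1-c)_+$ at zero. The same limit holds for independent isotropic rows whose quadratic forms concentrate \cite{BZ}.

A local law describes the spectrum on intervals of length $n^{-1+\epsilon}$. For independent entries, see \cite{PY,BEKYY}. Fan, Ma, Paquette and Wang \cite{FMPW} recently proved the optimal averaged and entrywise local laws for independent rows, assuming that every quadratic form $r_kBr_k^\T$ is within $n^\epsilon\|B\|_{\HS}$ of its mean with very high probability. Anisotropic laws under hypotheses of this type are proved in \cite{MM,MYZ}. Local laws for correlated entries, such as \cite{EKS}, assume decay of cumulants of all orders.

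In another direction, G\"otze and Tikhomirov \cite{GT} and Adamczak \cite{A} obtain the global law when each entry is centered given all other entries. O'Rourke \cite{OR} instead prescribes the moments of each row given all other rows. His condition {\bf C0} has a second order part, which makes each row nearly isotropic, and a fourth order part, which makes its quadratic forms concentrate. It also asks that distant rows be independent.

In this note we ask what the second order part gives on its own. Imposed on the rows alone it is not enough: $n$ independent uniformly chosen rows of an $n\times n$ Hadamard matrix have rank about $(1-e^{-1})n$. But the nonzero singular values do not change under transposition, so it is natural to impose it on the columns as well. It turns out that this already forces the optimal local law in the bulk.

Let $\E_k$ denote conditional expectation given all the rows except $r_k$.

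\begin{definition}[Conditions {\bf C1} and {\bf C2}]\label{def}
Consider the following properties of a sequence $\{A_n\}$.
\begin{enumerate}[(i)]
\item $\E_k[\zeta_{ki}\zeta_{kj}]=\delta_{ij}$ a.s.\ for all $i,j,k$.
\item $\E[\zeta_{ik}\zeta_{jk}\mid\text{columns }1,\ldots,k-1]=\delta_{ij}$ a.s.\ for all $i,j,k$.
\item $\sup_{n,i,j}\E|\zeta_{ij}|^p<\infty$ for every $p\ge 1$.
\item $\max_{i,j}\E|r_ir_j^\T-N\delta_{ij}|^p=O(n^{p/2+\epsilon})$ for every $p\ge1$ and $\epsilon>0$.
\end{enumerate}
The sequence obeys condition {\bf C1} if (i), (ii) and (iii) hold. It obeys condition {\bf C2} if (i) and (iv) hold.
\end{definition}

\begin{remark}\label{rem:implies}
When $N=O(n)$, {\bf C1} implies {\bf C2}. Indeed, by (ii), $r_ir_j^\T-N\delta_{ij}=\sum_k(\zeta_{ik}\zeta_{jk}-\delta_{ij})$ is a sum of martingale differences, so (iii) and Burkholder's inequality give (iv). For matrices of signs, {\bf C1} only restricts conditional correlations of pairs of entries.
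\end{remark}

\begin{example}
Let $n=N=2^d$ with $d\ge2$, and index rows and columns by $\mathbb F_2^d$. Let $\alpha_i,\beta_j$ be independent uniform elements of $\mathbb F_2^d$, and set
$$\zeta_{ij}:=(-1)^{\alpha_i\cdot j+i\cdot\beta_j}.$$
Averaging over $\alpha_k$ gives (i) and averaging over $\beta_k$ gives (ii), so {\bf C1} holds. Write $k=i+i'$ with $i,i'\ne k$. Then $r_k$ is the entrywise product of $r_i$, $r_{i'}$ and a uniform character of $\mathbb F_2^d$ that is independent of the other rows. So, given the other rows, $r_k$ is uniform on an orthogonal basis. If $\Pi$ projects onto half of this basis, then $r_k\Pi r_k^\T/N$ is $0$ or $1$ with equal probability. Also $\E_k[\zeta_{kj_1}\zeta_{kj_2}\zeta_{kj_3}\zeta_{kj_4}]=\pm1$ whenever $j_1+j_2+j_3+j_4=0$, while {\bf C0} requires $o(1/n)$ for distinct indices.
\end{example}

Write $z=u+iv$, $R_n(z):=(M_n-z)^{-1}$ and $s_n(z):=\frac1n\tr R_n(z)$, and let $m_c(z):=\int(x-z)^{-1}dF_c(x)$. For a compact interval $\mathcal I\subset(a_-,a_+)$ and $0<\tau<1$, let
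$$\mathcal D:=\{u+iv:\ u\in\mathcal I,\ n^{-1+\tau}\le v\le1/\tau\}.$$
An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$.

\begin{theorem}\label{thm:local}
Let $\{A_n\}$ obey {\bf C1} or {\bf C2}, with $c_n\to c\in(0,\infty)$. Fix a compact interval $\mathcal I\subset(a_-,a_+)$, $0<\tau<1$ and $\epsilon>0$. Then, with overwhelming probability, for all $z\in\mathcal D$,
$$|s_n(z)-m_{c_n}(z)|\le\frac{n^\epsilon}{nv},\qquad \max_{i,j}|(R_n(z))_{ij}-\delta_{ij}m_{c_n}(z)|\le\frac{n^\epsilon}{\sqrt{nv}}.$$
\end{theorem}

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:local}, with overwhelming probability,
$$\sup_{x\in\mathcal I}|F^{M_n}(x)-F_{c_n}(x)|\le n^{-1+\epsilon}.$$
Moreover, $\sup_{x\in\mathbb R}|F^{M_n}(x)-F_c(x)|\to0$ almost surely.
\end{theorem}

\begin{remark}
The bounds in Theorem \ref{thm:local} are those known for independent entries. The exponent in Theorem \ref{thm:rate} is optimal because $nF^{M_n}$ is integer valued. For identity covariance and in the bulk, the theorems remove both the independence and the quadratic form hypothesis from the averaged and entrywise laws of \cite{FMPW}. That paper also treats general covariances and the edges, which we do not. Condition {\bf C0} allows approximate isotropy and only four moments, so it is not a special case of {\bf C2}.
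\end{remark}

\begin{example}
It is essential that (i) conditions on \emph{all} other rows. Let $N=n$ be even, and let the first $n/2$ rows be independent standard Gaussian vectors, with span $W$. Given these, let the other rows be independent, each equal to $\sqrt2$ times a standard Gaussian vector of $W$ or of $W^\perp$, according to a fair coin. Each row is isotropic given the preceding rows, and (iv) holds. But the rank is about $3n/4$, so the ESD does not converge to $F_1$.
\end{example}

\begin{example}
The rate in Theorem \ref{thm:rate} does not extend to the whole line in general. Let $N=n$, and color the rows and columns with two colors by independent fair coins. Let $\zeta_{ij}$ be $\sqrt2$ times an independent sign if row $i$ and column $j$ have the same color, and zero otherwise. Then {\bf C1} holds. The matrix splits into two blocks whose dimensions typically differ by order $\sqrt n$. Hence $F^{M_n}(0)-F_1(0)\ge n^{-1/2}$ with probability bounded below.
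\end{example}

The proof adds the rows one at a time while moving the spectral parameter along a characteristic. This idea goes back to \cite{MP}; see \cite{BSS} for a discrete version on the real axis and \cite{SW} for its use in local laws. The resulting recursion is a Gaussian elimination. Its errors involve fourth powers of the elimination coefficients, whose conditional expectations our hypotheses do not control. The main point is that the \emph{squares} of these coefficients approximately solve a second elimination problem, \eqref{eq:chol} below, from which the fourth powers can be bounded. A separate argument shows that the conditional second moments are not carried by rare large values.

\section{Stieltjes Transform}

By Remark \ref{rem:implies} we may assume {\bf C2}. From now on $n$ is large and $z\in\mathcal D$. Estimates are uniform in $z$ and in all indices, and they depend on the law of $A_n$ only through the constants in (iv). We write $X\lesssim Y$ for $|X|=O(Y)$. As in \cite{EKYY}, we write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\delta>0$ one has $|X|\le n^\delta Y$ with overwhelming probability. The Euclidean, operator and Hilbert-Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\HS$.

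The Stieltjes transform $m:=m_{c_n}(z)$ solves $z=c_n/(1+m)-1/m$. Put
$$\kappa:=-zm,\qquad\theta:=\frac m{1+m},\qquad\sigma:=-\Im\kappa=\int\frac{xv}{|x-z|^2}\,dF_{c_n}(x).$$
The equation for $m$ gives
\begin{equation}\label{eq:ids}
\kappa=1-c_n\theta,\qquad z-\kappa=z(1+m)=-\kappa/\theta,\qquad v=(|\theta|^{-2}-c_n)\Im\theta.
\end{equation}
In particular $c_n|\theta|^2<1$. The density of $F_{c_n}$ is uniformly smooth and positive near $\mathcal I$. Hence $|m|$, $\Im m$, $|\kappa|$, $\sigma$, $|\theta|$ and $\Im\theta$ lie between two positive constants on $\mathcal D$.

Let $x_k:=n^{-1/2}r_k^\T$, so that $\E_k[x_kx_k^\T]=I/n$. For $0\le k\le n$ define
$$H_k:=\sum_{l\le k}x_lx_l^\T,\qquad z_k:=z-\frac{n-k}n\kappa,\qquad t_k:=n-k+\frac{nv}\sigma.$$
Then $\Im z_k=\sigma t_k/n$, $t_{k-1}=t_k+1$ and $n^\tau\lesssim t_k\lesssim n$. We will often use that there are at most $t_k$ indices larger than $k$, that $\sum_lt_l^{-1}\lesssim\log n$, and that $\sum_{l\le k}t_l^{-1-\beta}\lesssim t_k^{-\beta}$ for fixed $\beta>0$.

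Let $G_k:=(H_k-z_k)^{-1}$ and, for $k\geq 1$, $\tilde G_k:=(H_{k-1}-z_k)^{-1}$. For $i,j>k$ set
\begin{gather*}
b_{ij}(k):=\kappa(\delta_{ij}+x_i^\T G_kx_j)-\delta_{ij},\\
L_{ik}:=\kappa\,x_i^\T\tilde G_kx_k,\qquad Z_k:=\kappa(1+x_k^\T\tilde G_kx_k)-1.
\end{gather*}
Thus $b_{ij}(k)$ depends only on $x_1,\ldots,x_k,x_i,x_j$. By \eqref{eq:ids} and (iv),
\begin{equation}\label{eq:initial}
b_{ij}(0)=\theta(x_i^\T x_j-c_n\delta_{ij})\prec n^{-1/2}.
\end{equation}
The following estimates hold almost surely.

\begin{lemma}\label{lem:step}
For $i,j,r>k\ge0$ with $r\notin\{i,j\}$,
\begin{equation}\label{eq:wardb}
t_k\,\E_r\big[b_{ir}(k)\overline{b_{jr}(k)}\big]=\delta_{ij}+O(|b_{ij}(k)|).
\end{equation}
For $k\ge1$, put $t:=t_k$ and $w_i:=1+|b_{ii}(k-1)|$ for $i\ge k$. Then, for $i,j>k$,
\begin{gather}
L_{ik}=b_{ik}(k-1)+O(\sqrt{w_iw_k}/t),\qquad Z_k=b_{kk}(k-1)+O(w_k/t),\label{eq:close}\\
t\,\E_k[L_{ik}\overline{L_{jk}}]=\delta_{ij}+O\big(|b_{ij}(k-1)|+\sqrt{w_iw_j}/t\big),\qquad\E_i|L_{ik}|^2\lesssim w_k/t,\label{eq:wardL}\\
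b_{ij}(k)=b_{ij}(k-1)-\frac{L_{ik}L_{jk}}{1+Z_k}+\E_k[L_{ik}L_{jk}]+O(\sqrt{w_iw_j}/t^2).\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
The identity $G_kG_k^*=\Im G_k/\Im z_k$ gives
\begin{equation}\label{eq:ward}
\frac{|\kappa|^2}n\,x_i^\T G_kG_k^*x_j=\frac1{t_k}\Big(\delta_{ij}+\frac{\Im(\bar\kappa\, b_{ij}(k))}\sigma\Big).
\end{equation}
By (i), the left side is the conditional expectation in \eqref{eq:wardb}.

Next, $\tilde G_k-G_{k-1}=\frac\kappa n\tilde G_kG_{k-1}$ and $\|\tilde G_k\|\lesssim n/t$. With \eqref{eq:ward} this gives $|\tilde G_kx_i|^2\lesssim|G_{k-1}x_i|^2\lesssim nw_i/t$ for $i\ge k$. Therefore, for $i,j\ge k$,
\begin{equation}\label{eq:shift}
\kappa\,x_i^\T(\tilde G_k-G_{k-1})x_j=\frac{\kappa^2}nx_i^\T\tilde G_k^2x_j+O\Big(\frac{\sqrt{w_iw_j}}{t^2}\Big)=O\Big(\frac{\sqrt{w_iw_j}}t\Big).
\end{equation}
This proves \eqref{eq:close}. Together with the analogue of \eqref{eq:ward} for $\tilde G_k$, it proves \eqref{eq:wardL}. For $i,j>k$ the main term in the middle of \eqref{eq:shift} is $\E_k[L_{ik}L_{jk}]$. The Sherman-Morrison formula gives $\kappa\,x_i^\T(G_k-\tilde G_k)x_j=-L_{ik}L_{jk}/(1+Z_k)$, and \eqref{eq:step} follows.
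\end{proof}

\section{Proof of Theorems \ref{thm:local} and \ref{thm:rate}}

Both theorems follow from one estimate, which is proved in Sections \ref{sec:key} and \ref{sec:improve}.

\begin{lemma}\label{lem:key}
Under {\bf C2}, one has $b_{ij}(k)\prec t_k^{-1/2}$ for $z\in\mathcal D$ and $i,j>k\ge0$.
\end{lemma}

The functions of $z$ estimated in this section have Lipschitz constants $n^{O(1)}$ on $\mathcal D$. By a union bound over a fine grid, it is enough to bound them at each fixed $z$.

Let $J=\{n-1,n\}$ and let $X_J$ have rows $x_j^\T$, $j\in J$. By Schur's formula, the $J\times J$ block of $R_n(z)$ is
$$-z^{-1}\big(I+X_J(H_{n-2}-z)^{-1}X_J^\T\big)^{-1}=m\big(I+b(n-2)+O_\prec(1/t_n)\big)^{-1},$$
where $z$ was replaced by $z_{n-2}$ as in \eqref{eq:shift}. By Lemma \ref{lem:key}, this is $mI+O_\prec((nv)^{-1/2})$. Condition {\bf C2} is invariant under permutations of the rows, so the entrywise bound of Theorem \ref{thm:local} follows.

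For a symmetric matrix $H$, let $\ell(H,z):=\tr\log(H-z)$, with the principal branch. Then
\begin{align*}
\ell(H_k,z_k)-\ell(H_{k-1},z_k)&=\log(1+x_k^\T\tilde G_kx_k)=\log(1+Z_k)-\log\kappa,\\
\ell(H_{k-1},z_{k-1})-\ell(H_{k-1},z_k)&=\frac\kappa n\tr\tilde G_k+O\Big(\frac{\Im\tr\tilde G_k}{nt_k}\Big).
\end{align*}
There is no ambiguity of branches. The two sides of the first equality are analytic in the spectral parameter and vanish at infinity, and $1+x_k^\T\tilde G_kx_k$ and $\kappa$ lie in opposite half-planes.

By (i), $\frac\kappa n\tr\tilde G_k=\E_kZ_k+1-\kappa$. By Lemma \ref{lem:key} and \eqref{eq:close}, $Z_k\prec t_k^{-1/2}$. Lemma \ref{lem:mart} of the Appendix then gives $\E_kZ_k\prec t_k^{-1/2}$ and $\sum_k(Z_k-\E_kZ_k)\prec1$. Sum over $k$, and recall that $M_n$ and $H_n$ have the same nonzero eigenvalues. We obtain $\ell(M_n,z)=n\Lambda(z)+O_\prec(1)$, where
$$\Lambda(z):=c_n\log(\kappa-z)+(1-c_n)\log(-z)+\kappa-1-\log\kappa.$$
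By \eqref{eq:ids}, $1-1/\kappa=c_n/(z-\kappa)$. Hence the terms with $d\kappa/dz$ cancel, and
$$\Lambda'(z)=\frac{c_n}{z(1+m)}+\frac{1-c_n}z=\frac\kappa z=-m$$
on the upper half-plane. Also $\Lambda(iv)-\log(-iv)\to0$ as $v\to\infty$. This identifies $\Lambda$, and we conclude that
\begin{equation}\label{eq:log}
\int\log(x-z)\,d(F^{M_n}-F_{c_n})(x)\prec\frac1n.
\end{equation}
Apply \eqref{eq:log} with a slightly larger $\mathcal I$ and a smaller $\tau$. Cauchy's estimate on a circle of radius comparable to $v$ gives $s_n-m\prec(nv)^{-1}$. This proves Theorem \ref{thm:local}.

Now let $u\in\mathcal I$ and $v=n^{-1+\tau}$. For real $x$,
$$\Big|\one_{x\le u}+\frac1\pi\Im\log(x-u-iv)\Big|\le\min\Big(1,\frac v{|x-u|}\Big).$$
The ESD gives mass at most $2\eta\Im s_n(u+i\eta)$ to $[u-\eta,u+\eta]$. By Theorem \ref{thm:local}, with overwhelming probability this mass is $O(\eta)$ for all $u\in\mathcal I$ and $\eta\ge v$. The same bound holds for $F_{c_n}$. So the right side above integrates to $O(v\log n)$ against either measure, and \eqref{eq:log} yields $\sup_{\mathcal I}|F^{M_n}-F_{c_n}|\prec n^{-1+\tau}$. Since $\tau$ is arbitrary, this is the first claim of Theorem \ref{thm:rate}.

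By the Borel-Cantelli lemma, almost surely $F^{M_n}\to F_c$ locally uniformly on $(a_-,a_+)$. Also $F^{M_n}$ vanishes on $(-\infty,0)$, and $F^{M_n}(0)\ge1-c_n$ by a rank count. The second claim follows by monotonicity. \qed

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

Let $K:=n^{\epsilon_0}$, where $\epsilon_0$ is $\tau$ times a sufficiently small absolute constant. Put $\lambda_k:=Kt_k^{-1/2}$ and
$$\Omega_k:=\{|b_{ij}(l)|\le K\lambda_l\text{ for all }l<k\text{ and }i,j>l\},\qquad\pi_k:=\Prob(\Omega_k^c).$$
We write $X\prec_kY$ if for each $\delta>0$ there is a constant $C$ such that, for every $D$ and all $n\ge n_0(\delta,D)$,
$$\Prob(|X|>n^\delta Y)\le n^C\pi_k+n^{-D}.$$
Here $C$ and $n_0$ are uniform in $z$, $k$ and all indices. This relation is preserved by finite products and by sums of polynomially many terms. A bound that holds on $\Omega_k$ holds in the sense of $\prec_k$. Moreover, $\prec_l$ implies $\prec_k$ for $l\le k$, and $\prec_0$ is $\prec$.

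\begin{lemma}\label{lem:improve}
One has $b_{ij}(k)\prec_kt_k^{-1/2}$ for $i,j>k$.
\end{lemma}

This is proved in Section \ref{sec:improve}. To deduce Lemma \ref{lem:key}, we must show that $\pi_n=O(n^{-D})$ for every $D$. Iterating Lemma \ref{lem:improve} directly would lose a factor $n^C$ at each step, so we follow the size of the large entries instead.

Let $\Xi:=n(1+\max_i|x_i|)$. The variables $b_{ij}(k)$, $L_{ik}$ and $Z_k$ are bounded by a fixed power of $\Xi$. Let $\mathcal B_k:=\{\max_{i,j}|b_{ij}(k)|>\lambda_k/2\}$, and let $C_0$ be a large absolute constant. By Lemma \ref{lem:improve} and \eqref{eq:tame} below, there is $C_1$ such that, for every $D$,
\begin{equation}\label{eq:source}
\E[\Xi^{C_0}\one_{\mathcal B_k}]\le n^{C_1}\pi_k+O(n^{-D}).
\end{equation}
Fix an integer $p\ge4$ with $K^p\ge n^{C_1+4}$. In the rest of this section, implicit constants may depend on $p$.

\subsection*{The functional}
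For complex $x$ and $r\ge0$, let
$$h_k(x):=(|x|-\lambda_k)_+,\qquad\psi(r):=\frac{r^{p+2}}{1+r^p},\qquad\psi_0(r):=\frac{r^p}{1+r^{p-1}}.$$
With $\hat r:=\min(r,1)$, the increasing functions $\psi$ and $\psi_0$ are comparable to $r^2\hat r^p$ and $r\hat r^{p-1}$.

Call row $i>k$ \emph{alive at time $k$} if $|b_{ii}(l)|\le1/4$ for all $l\le k$. Let $\mathcal G_k$ be the event that each row $l\le k$ is alive at time $l-1$. It depends only on $x_1,\ldots,x_k$. Choose a constant $e_p>0$ with $e_p(1+|x|)\le\psi_0(h_k(x))$ for $|x|>1/4$. For distinct $i,j>k$, define
\begin{align*}
\Phi_i(k)&:=\begin{cases}\psi_0(h_k(b_{ii}(k)))&\text{if $i$ is alive at time $k$},\\ e_p(1+|b_{ii}(k)|)&\text{otherwise},\end{cases}\\
\Phi_{ij}(k)&:=\begin{cases}t_k\,\psi(h_k(b_{ij}(k)))&\text{if $i$ and $j$ are alive at time $k$},\\0&\text{otherwise}.\end{cases}
\end{align*}
Let $f(k)$ be the largest of the numbers $\E[\one_{\mathcal G_k}\Phi_i(k)]$ and $\E[\one_{\mathcal G_k}\Phi_{ij}(k)]$. We claim that, for $1\le k<n$,
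\begin{equation}\label{eq:gronwall}
f(k)\le\big(1+O(t_k^{-1})\big)f(k-1)+O\big(\lambda_{k-1}^p\E[\Xi^{C_0}\one_{\mathcal B_{k-1}}]\big).
\end{equation}

In the proof of \eqref{eq:gronwall}, the symbols $b,\lambda,\Phi,\mathcal B$ and the word ``alive'' refer to time $k-1$. We take $t$ and $w_i$ from Lemma \ref{lem:step}, and restrict all expectations to $\mathcal G_{k-1}$. Let $\chi$ be the indicator that row $k$ is alive, so $\one_{\mathcal G_k}=\chi\one_{\mathcal G_{k-1}}$. If $\chi=1$, then $|Z_k|\le1/2$. Put $y_i:=L_{ik}$, $\rho:=1-\chi/(1+Z_k)$, and
$$\Delta_{ij}:=-\frac{\chi y_iy_j}{1+Z_k}+\E_k[y_iy_j]=-(y_iy_j-\E_k[y_iy_j])+\rho y_iy_j.$$
For alive $i$ and $j$, \eqref{eq:close} and \eqref{eq:wardL} give
\begin{equation}\label{eq:three}
|\Delta_{ij}|\lesssim\chi|y_iy_j|+\frac1t,\qquad|\rho|^p\lesssim\frac{\Phi_k}{w_k}+\lambda^p,\qquad\chi\psi(|y_i|)\lesssim\frac{\Phi_{ik}}t+\lambda^p.
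\end{equation}
If also $\chi=1$, then $b_{ij}(k)=b_{ij}+\Delta_{ij}+O(t^{-2})$ by \eqref{eq:step}. The error is smaller than $\lambda_k-\lambda_{k-1}$, so $h_k(b_{ij}(k))\le h_{k-1}(b_{ij}+\Delta_{ij})$. There are three cases.

(a) \emph{Distinct alive rows $i,j$.} Put $\varphi:=\psi\circ h_{k-1}$, viewed as a function on $\mathbb R^2$. Then $\chi\Phi_{ij}(k)\le t\varphi(b_{ij}+\Delta_{ij})$. Write
$$\varphi(b_{ij}+\Delta_{ij})=\varphi(b_{ij})-\nabla\varphi(b_{ij})\cdot(y_iy_j-\E_k[y_iy_j])+\mathcal R.$$
The middle term has $\E_k$-mean zero. Outside $\mathcal B$ we have $|\Delta_{ij}|\lesssim\lambda^2$, and so $\mathcal R=0$. In general, with $h:=h_{k-1}(b_{ij})$, Taylor's formula gives
$$\mathcal R\lesssim h\hat h^p|\rho||y_iy_j|+\hat h^p|\Delta_{ij}|^2+\psi(|\Delta_{ij}|).$$
We use \eqref{eq:three}, the bound $t^{-1}\le\lambda^2$, and the elementary inequalities
$$h\hat h^p|\rho|\lesssim\psi(h)+h^2|\rho|^p,\qquad\hat h^pr^2\lesssim\psi(h)+\psi(r),\qquad\psi(rr')\lesssim\psi(r)r'^2\quad(r'\le r).$$
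They show that $t\mathcal R\lesssim S_{ij}+S_{ji}+\lambda^p\Xi^{C_0}\one_{\mathcal B}$, where
$$S_{ij}:=\Phi_{ij}\big(|y_i|^2+t^{-1}\big)+t\,\frac{\Phi_k}{w_k}|b_{ij}|^2|y_i|^2+\Phi_{jk}|y_i|^2.$$
On the event that $i$ is alive, each of these three terms has expectation $O(f(k-1)/t)$. For the first, use $\E_k|y_i|^2\lesssim1/t$. For the second, use $\E_j|b_{ij}|^2\lesssim1/t$, then drop the restriction on $i$ and use $\E_i|y_i|^2\lesssim w_k/t$. For the third, use the last bound again, noting that $w_k\le2$ when $\Phi_{jk}\ne0$.

(b) \emph{One alive row $i$.} By the choice of $e_p$, we have $\chi\Phi_i(k)\le\psi_0(h_{k-1}(b_{ii}+\Delta_{ii}))$, whether or not $i$ stays alive. Expand as in (a), with $h:=h_{k-1}(b_{ii})\le1/4$. The remainder again vanishes outside $\mathcal B$. Since $\psi_0$ is Lipschitz,
\begin{align*}
\mathcal R&\lesssim h^{p-1}|\rho||y_i|^2+h^{p-2}\min(|\Delta_{ii}|^2,|\Delta_{ii}|)+\psi_0(|\Delta_{ii}|)\\
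&\lesssim(h^p+|\rho|^p)|y_i|^2+\chi\psi(|y_i|)+h^p/t+\lambda^p.
\end{align*}
By \eqref{eq:three},
$$\mathcal R\lesssim\Phi_i\big(|y_i|^2+t^{-1}\big)+\frac{\Phi_k}{w_k}|y_i|^2+\frac{\Phi_{ik}}t+\lambda^p\Xi^{C_0}\one_{\mathcal B}.$$
As in (a), the first three terms have expectation $O(f(k-1)/t)$.

(c) \emph{A row $i$ that is not alive.} Then $\Phi_{ij}(k)=0$. By \eqref{eq:step} and \eqref{eq:wardL}, $\chi(1+|b_{ii}(k)|)\le w_i+2|y_i|^2+O(w_i/t)$. The $\E_k$-mean of the right side is $(1+O(1/t))w_i$.

This proves \eqref{eq:gronwall}.

\subsection*{Conclusion}
Let $f^*(k):=\max_{l\le k}f(l)/\lambda_l^p$. If $\Omega_k$ fails, let $l<k$ be the first time at which some $|b_{ij}(l)|$ exceeds $K\lambda_l$. By \eqref{eq:initial}, the case $l=0$ has probability $O(n^{-D})$. If $l\ge1$, then $\Omega_l$ holds, and \eqref{eq:step} shows that all entries of $b(l)$ are at most $2K\lambda_l\le1/4$. So $\mathcal G_l$ holds, all rows are alive at time $l$, and some $\Phi_i(l)$ or $\Phi_{ij}(l)$ is at least a constant times $(K\lambda_l)^p$. Markov's inequality gives
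\begin{equation}\label{eq:pi}
\pi_k\lesssim n^3K^{-p}f^*(k-1)+n^{-D}.
\end{equation}
Combining \eqref{eq:source}, \eqref{eq:gronwall} and \eqref{eq:pi} with the choice of $p$, we get
$$f^*(k)\le\big(1+O(t_k^{-1})\big)f^*(k-1)+O(n^{-D})$$
for every $D$, where the first implicit constant does not depend on $D$. The product of the factors $1+O(t_k^{-1})$ is therefore at most a fixed power of $n$. Also $f^*(0)=O(n^{-D})$ by \eqref{eq:source}, since $\pi_0=0$. Hence $f^*(n-1)$, and then $\pi_n$, is $O(n^{-D})$ for every $D$. \qed

\section{Proof of Lemma \ref{lem:improve}}\label{sec:improve}

Fix $k<n$ and put $T:=t_k$. In this section $\prec$ and $O_\prec$ refer to $\prec_k$. The exponent in $K^C$ is always an absolute constant, and $\epsilon_0$ is chosen so small that all such powers are at most $T^{1/8}$. On $\Omega_k$, \eqref{eq:close} gives
\begin{equation}\label{eq:apriori}
|L_{il}|+|Z_l|\lesssim K^2t_l^{-1/2}\qquad(l\le k,\ i>l).
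\end{equation}
Set $P_{il}:=L_{il}^2$ and $V_{il}:=|L_{il}|^2$ for $i>l$, and $L_{il}=P_{il}=V_{il}=0$ for $i\le l$.

Let $0\le s\le q\le k$ and $i,j>q$. Sum \eqref{eq:step}, expand $(1+Z_l)^{-1}$, and apply the second bound of Lemma \ref{lem:mart} with $S=\{i,j\}$. This gives
\begin{equation}\label{eq:sum}
b_{ij}(q)-b_{ij}(s)-\sum_{s<l\le q}L_{il}L_{jl}Z_l\prec\Big(\sum_{s<l\le q}V_{il}V_{jl}\Big)^{1/2}+\frac{K^8}{t_q}.
\end{equation}
Our task is to bound $\sum_lV_{il}^2$ and $\sum_l|Z_l|^2$ without losing any power of $K$.

\subsection*{Step 1: Near orthogonality}
Let $s,q,i,j$ be as above, and let $\alpha_l\in[0,1]$ be deterministic. By \eqref{eq:wardL} and Lemma \ref{lem:mart},
\begin{equation}\label{eq:orth}
\sum_{s<l\le q}\alpha_lL_{il}\overline{L_{jl}}=\delta_{ij}\sum_{s<l\le q}\frac{\alpha_l}{t_l}+O_\prec(K^4T^{-1/2}).
\end{equation}
Similarly, for $l<k$, \eqref{eq:wardb} and Lemma \ref{lem:mart} give $\sum_{r>l}b_{ir}(l)\overline{b_{jr}(l)}\prec\delta_{ij}+K^4t_l^{-1/2}$; the terms $r\in\{i,j\}$ are $O(K^4/t_l)$ on $\Omega_k$. The matrix $b(l)$ has size at most $t_l$, so
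\begin{equation}\label{eq:bnorm}
\|b(l)\|\prec K^2t_l^{1/4}\qquad(l<k).
\end{equation}

\subsection*{Step 2: A factorization for the squares}
Let $0\le s<k$ and $J:=\{s+1,\ldots,k\}$. Let $\sharp$ be either the identity or entrywise complex conjugation. Let $W$ be the $J\times J$ matrix with entries $L_{ij}L_{ij}^\sharp$, which is a block of $P$ or $V$. Let $W^{(s)}$ be the $J\times J$ matrix with zero diagonal and off-diagonal entries $b_{ij}(s)b_{ij}(s)^\sharp$. We claim that
\begin{equation}\label{eq:chol}
(I-W)(I-W)^\T=I-W^{(s)}-\mathcal N,\qquad\|\mathcal N\|\prec K^CT^{-1/4}.
\end{equation}

Define the symmetric matrix $\mathcal N$ by this identity, and work on $\Omega_k$. Its diagonal entries are $O(K^8/T)$. For $i>j$,
$$\mathcal N_{ij}=W_{ij}-W^{(s)}_{ij}-\sum_{s<l<j}W_{il}W_{jl}.$$
By \eqref{eq:close}, $W_{ij}=b_{ij}(j-1)b_{ij}(j-1)^\sharp+O(K^2t_j^{-3/2})$. These errors form a matrix of Hilbert-Schmidt norm $O(K^2T^{-1/2})$. What remains telescopes to $\sum_{l\in J}\mathcal N^l$, where $\mathcal N^l$ is supported on pairs of distinct $i,j\in J$ with $i,j>l$, and has entries
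$$b_{ij}(l)b_{ij}(l)^\sharp-b_{ij}(l-1)b_{ij}(l-1)^\sharp-W_{il}W_{jl}.$$

Let $Y^l$ have the same support and entries $L_{il}\,b_{ij}(l-1)^\sharp L_{jl}$. Put $X^l:=-(Y^l-\E_lY^l)+Z_lY^l$ and $\gamma_{ij}:=\E_l[L_{il}L_{jl}]$ for $i,j>l$. Then $\gamma_{ij}=O(1/t_l)$, and \eqref{eq:step} gives
\begin{equation}\label{eq:Nl}
\mathcal N^l_{ij}=X^l_{ij}+(X^l_{ij})^\sharp+O\big(K^4t_l^{-1}|\gamma_{ij}|+K^{10}t_l^{-5/2}\big).
\end{equation}
We have $\gamma=BB^\T$, where $B$ has rows $n^{-1/2}\kappa\,x_i^\T\tilde G_l$, $i>l$. Hence $\|\gamma\|_\HS\le\|BB^*\|_\HS\lesssim K^2t_l^{-1/2}$ by \eqref{eq:wardL}. The error in \eqref{eq:Nl} thus has Hilbert-Schmidt norm $O(K^{10}t_l^{-3/2})$, and these norms sum to $O(K^{10}T^{-1/2})$.

By \eqref{eq:apriori} and \eqref{eq:bnorm}, $\|Y^l\|\prec K^6t_l^{-3/4}$. Therefore $\sum_l\|Z_lY^l\|\prec K^8T^{-1/4}$.

The sum $\sum_l(Y^l-\E_lY^l)$ is not a martingale, because $Y^l$ involves later rows. We decouple it, in the manner of \cite{BT}. Identify $1,\ldots,n$ with distinct points of $\mathbb F_2^d$, where $2^d\le2n$. Let $S$ be the zero set of a uniformly chosen affine function. There are at most $4n$ such functions, and their values at any three distinct points are independent and uniform. If $\Pi_S$ is the coordinate projection onto $S\cap J$, then $\sum_l(Y^l-\E_lY^l)$ is eight times the average over $S$ of
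$$\sum_{l\in J\setminus S}\Pi_S(Y^l-\E_lY^l)\Pi_S.$$
Lemma \ref{lem:mart} applies to each of these sums, and bounds its norm by $O_\prec(K^6T^{-1/4})$. This proves \eqref{eq:chol}.

\subsection*{Step 3: Stability}
We show that, on the block $J=\{1,\ldots,k\}$,
\begin{equation}\label{eq:stab}
\|(I-P)^{-1}\|\prec1.
\end{equation}
Let $g$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $x_i^\T x_j$, and let $\Gamma:=(g_{ij}^2)$. By \eqref{eq:initial}, $P^{(0)}=\theta^2\Gamma_J$ and $V^{(0)}=|\theta|^2\Gamma_J$, where $\Gamma_J$ is the $J\times J$ block of $\Gamma$. The matrix $\Gamma$ plays the role of the variance matrix in \cite{EKYY,AEK}. As there, its most negative eigenvalue needs attention.

We have $g_{ij}\prec n^{-1/2}$, and $\E_r[g_{ir}g_{rj}]=x_i^\T x_j/n$ for $r\notin\{i,j\}$. So Lemma \ref{lem:mart} gives, for $q\le n$,
$$\sum_{r\le q}g_{ir}g_{rj}=\delta_{ij}c_nq/n+O_\prec(n^{-1/2}).$$
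Next, $(g^3)_{ii}=2\sum_{r\ne i}\xi_r$, where $\xi_r:=g_{ir}\sum_{j<r}g_{ij}g_{jr}\prec1/n$ and
$$\E_r\xi_r=\frac1n\sum_{j<r}g_{ij}^2=\frac{c_nr}{n^2}+O_\prec(n^{-3/2}).$$
With one more use of Lemma \ref{lem:mart}, we find
\begin{equation}\label{eq:moments}
(g^2)_{ii}=c_n+O_\prec(n^{-1/2}),\quad(g^3)_{ii}=c_n+O_\prec(n^{-1/2}),\quad(g^4)_{ii}\prec1.
\end{equation}
The numbers $(g^2)_{ii}$ are the row sums of $\Gamma$, so $\|\Gamma\|\prec1$.

Let $y$ be a real unit vector, $Y:=\operatorname{diag}(y)$, and $B:=gY+Yg$. Then
$$\|B\|_\HS^2=2\sum_iy_i^2(g^2)_{ii}+2y^\T\Gamma y,\qquad\tr(Y^2g^3)=\tr\big((Yg^2-\tfrac12gYg)B\big).$$
Also $\|gYg\|_\HS^2\le\|Yg^2\|_\HS^2\le\max_i(g^4)_{ii}$. Hence $\min_i(g^3)_{ii}\le\frac32\max_i(g^4)_{ii}^{1/2}\|B\|_\HS$ for every $y$. By \eqref{eq:moments}, for each $\delta>0$ all eigenvalues of $\Gamma$ are at least $-c_n+n^{-\delta}$, outside an event of the size allowed by $\prec$. The same then holds for $\Gamma_J$.

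For an eigenvalue $\mu<0$ of $\Gamma_J$, the bound $c_n|\theta|^2<1$ gives $|1-\theta^2\mu|\ge n^{-\delta}/c_n$. For $\mu\ge0$,
$$|1-\theta^2\mu|=|1-\theta\sqrt\mu|\,|1+\theta\sqrt\mu|\ge(\Im\theta/|\theta|)^2.$$
So $\|(I-\theta^2\Gamma_J)^{-1}\|\prec1$. Now \eqref{eq:chol} for $V$ gives $\|I-V\|\prec1$, and hence $\|P\|\le\|V\|\prec1$. Finally, \eqref{eq:chol} for $P$ gives
$$(I-P)^{-1}=(I-P)^\T(I-\theta^2\Gamma_J-\mathcal N)^{-1},$$
and \eqref{eq:stab} follows because $\|\mathcal N\|\prec T^{-1/8}$.

\subsection*{Step 4: Fourth powers}
We prove by induction on $\nu$ that, uniformly for $k<n$ with $t_k\ge K^{-\nu}t_0$ and for $i,j>k$,
\begin{equation}\label{eq:ind}
Q_i(k):=\sum_{l\le k}V_{il}^2\prec_k\frac1{t_k}\qquad\text{and}\qquad b_{ij}(k)\prec_kt_k^{-1/2}.
\end{equation}
A bounded number of steps covers all $k$. The case $\nu=0$ is \eqref{eq:initial}.

Assume \eqref{eq:ind} for $\nu$, and let $s$ be the largest index that it covers. Let $k>s$ satisfy $T=t_k\ge K^{-\nu-1}t_0$. Put $J:=\{s+1,\ldots,k\}$, so that $|J|\le t_s\le2KT$. In this step $V$ and $L$ denote $J\times J$ blocks.

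The matrix $U:=(I-V)^{-1}=\sum_{r\geq 0}V^r$ is lower triangular with nonnegative entries. Let $\omega_l:=1/t_{l-1}$ for $l\in J$. Since $\omega_l/t_l=1/t_l-1/t_{l-1}$, \eqref{eq:orth} with $\alpha_l=T\omega_l$ gives
$$((I-V)\omega)_j=\frac1{t_s}+O_\prec(K^4T^{-3/2}).$$
Outside an allowed event, this is at least $1/(2t_s)$ for every $j$. Applying $U$ gives
$$\sum_lU_{jl}\prec t_s/t_j\le2K.$$
The entries of $U-I=UV$ are then $O_\prec(K^5/T)$, so $\|U\|\prec K^6$.

Let $\mathcal T$ denote taking the strictly lower triangular part. Splitting the triangle into dyadic blocks shows that $\mathcal T$ increases operator norms by a factor $O(\log n)$ at most. Multiply \eqref{eq:chol} on the right by the upper triangular matrix $U^\T$ and apply $\mathcal T$. We obtain
$$V=V'+V'',\qquad V':=\mathcal T(V^{(s)}U^\T),\qquad V'':=\mathcal T(\mathcal NU^\T).$$
By the induction hypothesis, the entries of $V^{(s)}$ are $O_\prec(1/t_s)$. Therefore
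$$V'_{jl}\prec1/t_l\le1/t_j\quad(l<j),\qquad\|V''\|\prec K^CT^{-1/4}.$$

Fix $i>k$ and let $y:=(V_{il})_{l\in J}$. By \eqref{eq:orth}, $\sum_ly_l\prec1$, and by \eqref{eq:apriori}, $|y|^2\prec K^8/T$. So $(V'y)_j\prec1/t_j$, and
\begin{equation}\label{eq:Vy}
|Vy|^2\prec T^{-1}+K^CT^{-3/2}\prec T^{-1}.
\end{equation}
Let $e:=(L_{il}Z_l)_{l\in J}$. By \eqref{eq:apriori}, $|e|^2\prec K^8/T$ and $\max_j|(Le)_j|\prec K^6T^{-1/2}$. Applying \eqref{eq:orth} to the entries of $LL^*$ gives $\|L\|^2\prec K^5T^{1/2}$. Hence
\begin{equation}\label{eq:Le}
\sum_{j\in J}|(Le)_j|^4\le\max_j|(Le)_j|^2\,\|L\|^2|e|^2\prec K^CT^{-3/2}\prec T^{-1}.
\end{equation}
For $j\in J$, use \eqref{eq:sum} with $q=j-1$, together with \eqref{eq:close} and the induction hypothesis. This gives
$$L_{ij}\prec t_s^{-1/2}+(Vy)_j^{1/2}+|(Le)_j|.$$
Take fourth powers and sum over $j\in J$, using \eqref{eq:Vy} and \eqref{eq:Le}. Since $Q_i(s)\prec1/t_s$, we get $Q_i(k)\prec1/T$. This is the first half of \eqref{eq:ind} for $\nu+1$.

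\subsection*{Step 5: The entries}
Keep $k$ as in Step 4. Let $Z:=(Z_1,\ldots,Z_k)$, and let $P$ be the block used in Step 3. For $j\le k$, apply \eqref{eq:sum} with initial time $0$, $i=j$ and $q=j-1$. With \eqref{eq:initial} and \eqref{eq:close}, it gives
$$((I-P)Z)_j\prec n^{-1/2}+Q_j(j-1)^{1/2}+K^8/t_j\prec t_j^{-1/2}.$$
By \eqref{eq:stab}, $|Z|^2\prec\sum_j1/t_j\prec1$. For $i,j>k$, \eqref{eq:sum} and the Cauchy-Schwarz inequality now yield
$$b_{ij}(k)\prec n^{-1/2}+\big(Q_i(k)Q_j(k)\big)^{1/4}(1+|Z|)+K^8/T\prec T^{-1/2}.$$
This completes the induction and the proof of Lemma \ref{lem:improve}. \qed

\appendix
\section{Estimate of Martingale Sums}

Recall that $\Xi=n(1+\max_i|x_i|)$. By (iv), $\Xi\le n^2$ with overwhelming probability, and each moment of $\Xi$ is at most a power of $n$. So, for fixed $C$ and any event $\mathcal E$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:tame}
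\E[\Xi^C\one_{\mathcal E}]\le n^{2C}\Prob(\mathcal E)+O(n^{-D})\qquad\text{for every }D.
\end{equation}
The next lemma includes the case of the relation $\prec$, which is $k=0$.

\begin{lemma}\label{lem:mart}
Let $S$ and $S'$ be disjoint deterministic sets of row indices. For $r\in S'$, let $\xi_r$ be random square matrices of a common size at most $n$. Assume that each entry of $\xi_r$ has the form $x_r^\T Bx_r+\beta$, where $B$ and $\beta$ are functions of the rows $x_j$ with $j<r$ or $j\in S$. Assume also that $\|\xi_r\|\le\Xi^C$ and $\|\xi_r\|\prec_k\phi_r$, with $C$ fixed and $\phi_r\ge n^{-C}$ deterministic. Then $X:=\sum_{r\in S'}(\xi_r-\E_r\xi_r)$ satisfies
$$\|X\|\prec_k\Big(\sum_r\phi_r^2\Big)^{1/2}.$$
If the $\xi_r$ are scalars, then also
$$X\prec_k\Big(\sum_r|\xi_r|^2\Big)^{1/2}+\max_r\phi_r.$$
\end{lemma}

\begin{proof}
Let $\mathcal H_r$ be generated by the rows $x_j$ with $j\le r$ or $j\in S$. Then $\xi_r$ is $\mathcal H_r$-measurable. By (i), the entries of $\E_r\xi_r$ are $\frac1n\tr B+\beta$, which are $\mathcal H_{r-1}$-measurable. Since $r\notin S$, the tower property gives $\E_r\xi_r=\E[\xi_r\mid\mathcal H_{r-1}]$.

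Fix $\delta>0$. Put $\xi_r':=\xi_r\one_{\|\xi_r\|\le n^\delta\phi_r}$ and $X':=\sum_r(\xi_r'-\E[\xi_r'\mid\mathcal H_{r-1}])$. By \eqref{eq:tame}, $\E\|X-X'\|\le n^{C'}\pi_k+O(n^{-D})$, with $C'$ independent of $D$. By Markov's inequality, $\|X-X'\|\le n^{-C}$ outside an event of the size allowed by $\prec_k$. It remains to bound $X'$.

The matrix Azuma inequality \cite[Theorem 7.1]{Tr}, applied to Hermitian dilations, says the following. A sum of martingale differences of size at most $n$, with norms at most $\beta_r$, has norm at least $x$ with probability at most $2n\exp(-x^2/(8\sum_r\beta_r^2))$. Taking $\beta_r=2n^\delta\phi_r$ proves the first bound.

In the scalar case, let $\phi:=n^\delta\max_r\phi_r$ and $W:=\sum_r\E[|\xi_r'|^2\mid\mathcal H_{r-1}]\le n\phi^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives
$$\E\exp\Big(\phi^{-2}\Big(\frac W2-\sum_r|\xi_r'|^2\Big)\Big)\le1.$$
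So $W\le2\sum_r|\xi_r|^2+2n^\delta\phi^2$ with overwhelming probability. Freedman's inequality \cite{Fr} gives
$$\Prob(|\operatorname{Re}X'|\ge x,\ W\le w)\le2\exp\Big(-\frac{x^2}{2(w+2\phi x)}\Big),$$
and likewise for $\Im X'$. Apply it with $w=2^j\phi^2$ and $x=n^\delta\sqrt w$, for $0\le j\le\lceil\log_2n\rceil$. We get $|X'|\lesssim n^\delta(W+\phi^2)^{1/2}$ with overwhelming probability. Since $\delta$ is arbitrary, the second bound follows.
\end{proof}

\end{document}
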